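# Bidirectional Backpropagation Can Learn Exponentially Faster Than Unidirectional Backpropagation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove that training one neural network in both directions can be exponentially more efficient than training any network in one direction. For each $k$ we construct permutations of the $n$-bit bipolar cube that a three-layer logistic network learns in polynomial time with $k+3$ alternating forward and backward training phases. No network of any size or depth learns them with $k$ phases and $2^{0.49n}$ examples. Such a network cannot even predict a single output bit much better than chance. Both bounds use the same model of noisy stochastic gradients. The separation also holds for gradient descent on the joint forward–backward error. There $2n$ sinusoidal hidden neurons learn a permutation and its inverse in $k+3$ iterations. The advantage comes from weight sharing: the output weights that one direction learns by linear regression are the hidden-layer weights of the other direction.**

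***Index Terms*—Bidirectional backpropagation (B-BP), permutation learning, pointer chasing, sample complexity, statistical queries, tied weights.**

## I. The Power of Bidirectional Training

Adigun and Kosko [1] introduced bidirectional backpropagation (B-BP). It trains a network to map inputs to outputs and outputs to inputs over one set of weights. They proved that such a network can represent every permutation of the bipolar cube together with its inverse. Their simulations showed that B-BP can find such representations. Kosko [2] later argued that the backward pass uses information that forward training ignores. Other work has tested bidirectional training by experiment [3].

This leaves a basic question. Can B-BP learn anything that ordinary backpropagation (BP) cannot? Both algorithms see the same input–output pairs. So a larger forward network or a pair of separate networks might always do as well.

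We show that they cannot. The gap can be exponential. It also persists against learners that reverse direction too few times. A *phase* is a maximal stretch of training in one direction. BP uses one phase. Two separately trained networks use two.

Theorem 1 gives a lower bound for a class of random permutations that we call *chained*. It applies to every learner with at most $k$ phases. The learner may use any architecture, any optimizer, and any loss that sums over the predicted bits. Theorem 2 shows that the three-layer logistic network of [1] learns one such family with $k+3$ phases. So the number of phases defines an infinite hierarchy with exponential gaps. Theorem 3 gives a similar result for the joint update in [1, Algorithm 1]. That network learns both directions at once. Table I lists the results.

TABLE I
LEARNING CHAINED PERMUTATIONS FROM NOISY GRADIENTS

| Network | Training | Examples | Outcome |
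|---|---|---|---|
| Any | At most $k$ phases | $2^{0.49n}$ | Each bit of $f$ and $f^{-1}$ has accuracy at most $\frac12+\varepsilon$ |
| $O(n^2)$ logistic neurons | At most $k+3$ phases | Polynomial | All bits of $f$ are correct on a $1-\varepsilon$ fraction of patterns |
| $2n$ sinusoidal neurons | $k+3$ joint iterations | Polynomial | All bits of $f$ and $f^{-1}$ are correct on a $1-\varepsilon$ fraction of patterns |

The mechanism is simple. A hidden neuron has an input-side weight vector and an output-side weight vector. Forward training fits the output-side vector by linear regression. The backward pass then uses that vector to define a new nonlinear feature of the output. Backward regression on this feature resets the input-side vector. So each reversal turns the solution of a convex problem into a new hidden feature. A chained permutation makes each such feature reveal the next one. Guessing the next feature takes exponentially many trials.

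The lower bound builds on statistical-query learning [4]–[6] and on the noisy-gradient bounds of Abbe and Sandon [7]. Abbe *et al.* [8] proved that gradient descent on a suitable network can simulate every statistical-query algorithm when the label is one bit. Our permutations are learnable by statistical queries because B-BP needs only approximate mean gradients. So forward training on $n$-bit labels has no such universality in our model.

The closest earlier results show that gradient methods gain power when they transform a real-valued label. A different loss can do this [9]. So can batch reuse [10]. Inverse regression [11] is the classical form of the idea. Here no bitwise loss helps. The useful transformation is secret and changes from phase to phase. Query bounds can also misjudge stochastic gradients [12]. We therefore bound the information in each sampled gradient directly.

The construction borrows three ideas. Masked parities hide one secret behind another [13]. Pointer chasing separates rounds of communication [14]. A small part of a data distribution can carry a hint that guides gradient descent [15]. To our knowledge these are the first exponential separations between bidirectional and unidirectional BP.

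## II. Noisy Gradients and Chained Permutations

Let $k\ge1$ and $0<\varepsilon\le 1/4$. Both may depend on $n$ so long as $k$ and $1/\varepsilon$ are polynomially bounded. "Polynomial" refers to $n$. We assume that $n$ is large. Norms are Euclidean or Frobenius unless we state otherwise.

### A. Networks and Learners

A three-layer bidirectional network has $J$ hidden neurons with activation $\sigma$. Neuron $j$ has weight vectors $w_j,u_j\in\mathbb R^n$. These are the rows of the matrices $W$ and $U$. There are no biases. The forward and backward passes are

$$F(x)=\sum_{j=1}^J u_j\,\sigma(w_j\cdot x),\qquad G(y)=\sum_{j=1}^J w_j\,\sigma(u_j\cdot y).\tag{1}$$

The target $f$ is a permutation of $\{-1,1\}^n$. An *example* is a pair $(x,y)$ with $x$ uniform and $y=f(x)$. The errors are those of double regression:

$$E_f=\tfrac12\,\mathbb E\|y-F(x)\|^2,\qquad E_b=\tfrac12\,\mathbb E\|x-G(y)\|^2.\tag{2}$$

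*Alternating B-BP* descends $E_f$ in odd phases and $E_b$ in even phases. *Joint B-BP* descends $E_f+E_b$. Both update all the weights at every step with one learning rate $\eta$.

Each step averages the gradients of $S$ fresh examples. Let $B$ be the largest norm of a single-example gradient at the current weights. The maximum runs over all pairs of bipolar vectors. Each example's gradient receives independent Gaussian noise with standard deviation $B$ per coordinate. So the noise on the batch gradient has standard deviation $B/\sqrt S$. Some imprecision is necessary for a lower bound against all networks because exact gradients can simulate any learning algorithm [7], [8].

The next definition includes every network that trains this way in phases.

*Definition 1 ($k$-Phase Learner):* The learner handles one fresh example at a time. It first picks a direction and a vector-valued function $g(x,y)$ with $\|g\|\le1$ on all bipolar pairs. The dimension of $g$ is arbitrary. A forward $g$ is affine in $y$ for each $x$. A backward $g$ is affine in $x$ for each $y$. The learner then observes

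$$g(x,f(x))+\text{standard Gaussian noise}.\tag{3}$$

Its choices may depend in any way on its past observations and private randomness. It changes direction at most $k-1$ times. It finally outputs bipolar predictors for $f$ and $f^{-1}$.

Every function of one bipolar bit is affine. So any loss that sums over the output bits has a gradient that is affine in $y$. This includes squared error and logistic cross entropy. Dividing that gradient by $B$ gives a forward $g$.

### B. Masks and Cells

A *mask* is a row vector $a\in\mathbb F_2^n$. Its weight $|a|$ counts its ones. It is *odd* or *even* according to its weight. Its parity function is $\chi_a(x)=\prod_{i:a_i=1}x_i$. The $i$th unit vector is $e_i$.

Pick polynomially bounded positive integers $J$ and $H$ with $4\mid H$. Put $\nu=J(k+3)+2n$. Let $\gamma=2^\ell$ be the least power of two such that

$$\gamma\ge 8n^2H\nu/\varepsilon.\tag{4}$$

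Fix $\ell$ disjoint blocks of $2\lfloor n/(2\ell)\rfloor$ coordinates each. Let $R$ be the span of their masks. The $\ell$ block parities split the cube into $\gamma$ *cells* of equal size.

Let $\mathcal A$ be the group of invertible matrices $M$ over $\mathbb F_2$ that have odd rows and obey $\rho M=\rho$ for all $\rho\in R$. Define

$$\pi_M(x)=\big(\chi_{e_1M}(x),\dots,\chi_{e_nM}(x)\big).\tag{5}$$

Then $\chi_b(\pi_M(x))=\chi_{bM}(x)$. So $\pi_M$ permutes each cell and has inverse $\pi_{M^{-1}}$. Negation also permutes each cell and commutes with $\pi_M$.

Call a random mask *diffuse* if no value has probability above $2^{2-n}$.

*Lemma 1:* Let $M$ be uniform in $\mathcal A$ and let $p,q$ be odd masks. Then $pM$ is uniform on the odd masks. The mask $bM$ is diffuse if $b\notin R$. It remains diffuse given $pM=q$ if also $b\notin p+R$.

*Proof:* Let $V_0$ be the space of even masks. A matrix in $\mathcal A$ with $pM=q$ corresponds to its restriction to $V_0$. This restriction can be any automorphism of $V_0$ that fixes $R$ pointwise. The number of these does not depend on $q$. So $pM$ is uniform.

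These automorphisms act transitively on $V_0\setminus R$. That set has $2^{n-1}-\gamma\ge2^{n-2}$ elements. Apply this to $b$ if $b$ is even and to $b+p$ if $b$ is odd. This proves the conditional claim. The unconditional claim follows by averaging over $q$ for even $b$ and from uniformity for odd $b$. ■

### C. Chained Permutations

Draw independent uniform odd masks $v_{j,t}$ for $1\le j\le J$ and $-1\le t\le k+1$. Call $v_{j,t}$ a *key of level* $t$. It is an *input key* if $t$ is even and an *output key* if $t$ is odd. Independently draw a uniform $A\in\mathcal A$. The rows of $A$ are *terminal input keys*. The rows of $A^{-1}$ are *terminal output keys*. Terminal keys have no level. There are $\nu$ keys in all.

A *message rule* gives each key $v$ a vector $m(v)\in\mathbb Z^n$ with entries in $[-H,H]$. Messages are functions of the keys. We impose one condition:

*Causality:* The message of a key of level $t<k$ depends only on the keys of level at most $t+1$.

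Reserve $H$ fixed cells for each pair of a key $v$ and a coordinate $i$. The first $|m_i(v)|$ of them are *active*. The other $\gamma_0=\gamma-nH\nu$ cells of the cube are *bulk* cells. The reserved cells cover at most a fraction $\varepsilon/(8n)$ of the cube by (4).

Give each cell $\alpha$ a sign $s_\alpha$ and a matrix $A_\alpha\in\mathcal A$ as follows. The draws are independent given the keys.

1. A bulk cell has $s_\alpha=1$ and $A_\alpha=A$.
2. An inactive reserved cell has $s_\alpha=1$ and a uniform $A_\alpha$.
3. An active cell of $(v,i)$ has $s_\alpha=\operatorname{sign}m_i(v)$. Its matrix is uniform subject to $e_iA_\alpha=v$ if $v$ is an input key. It is uniform subject to $e_iA_\alpha^{-1}=v$ if $v$ is an output key.

Define $f$ on cell $\alpha$ by

$$f(x)=s_\alpha\pi_{A_\alpha}(x),\qquad f^{-1}(y)=s_\alpha\pi_{A_\alpha^{-1}}(y).\tag{6}$$

So $f$ is a permutation. Both $f$ and $f^{-1}$ have polynomial-size circuits.

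A key $v$ is *balanced* if it has at least three zeros in each block and if every mask in $v+R$ has weight in $[0.4n,0.6n]$. Let $\mathcal N(v)$ contain the masks that have at most two ones outside the support of $v$. Call the construction *generic* if it has these properties:

- **P1.** All keys are balanced.
- **P2.** Let $v$ be any input key. Then $\mathcal N(v)+R$ contains no other input key. It contains no row of any $A_\alpha$ except the rows that the construction set equal to $v$.
- **P3.** The same holds for output keys and the rows of the matrices $A_\alpha^{-1}$.

*Lemma 2:* The construction is generic with probability $1-o(1)$.

*Proof:* There are polynomially many keys, cells, and elements of $R$. Each block has size $\Omega(n/\log n)$. So binomial tail bounds give P1.

A balanced key has $|\mathcal N(v)+R|\le\gamma n^22^{0.6n}$. A diffuse mask lands in this set with exponentially small probability. Any other input key is diffuse given $v$. This follows from independence unless both keys are terminal. Then it follows from Lemma 1.

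Next condition on all the keys and suppose they are balanced. Consider a row $e_iA_\alpha$ that was not set equal to a key. Any constraint on $A_\alpha$ has the form $pA_\alpha=q$. Here $p$ is either another unit vector or a balanced key. So $e_i\notin p+R$ and Lemma 1 shows that the row is diffuse. A union bound gives P2. The same argument gives P3. ■

We now fix the keys of levels $-1$ and $0$ at values for which Lemma 2 still holds conditionally. Such values exist by averaging. They will determine the initial weights. All other choices remain random. We call the resulting $f$ a *chained permutation*. A learner may know the fixed keys and the message rule.

Put $c(v)=m(v)+\gamma_0e_i$ if $v$ is the $i$th row of $A$ or of $A^{-1}$. Put $c(v)=m(v)$ for nonterminal keys. The next lemma shows how a key reveals its message.

*Lemma 3:* Suppose the construction is generic. Let $v$ be an input key and let $a\in\mathcal N(v)$. Then

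$$\mathbb E[y\,\chi_a(x)]=\begin{cases}c(v)/\gamma&\text{if }a=v\\0&\text{if }a\ne v.\end{cases}\tag{7}$$

The same formula gives $\mathbb E[x\,\chi_a(y)]$ for an output key.

*Proof:* The $i$th coordinate equals $\sum_\alpha s_\alpha\mathbb E[1_\alpha(x)\chi_{e_iA_\alpha+a}(x)]$. The indicator $1_\alpha$ of a cell is a linear combination of the $\chi_\rho$ with $\rho\in R$. So a term vanishes unless $e_iA_\alpha\in a+R$. Then P2 shows that the construction set this row equal to $v$. So $a\in v+R$.

Adding a nonzero element of $R$ to $v$ creates at least three ones outside its support. So $a=v$ and the term equals $s_\alpha/\gamma$. Summing these terms gives (7). The output case uses P3 in the same way. ■

## III. An Exponential Lower Bound for $k$ Phases

*Theorem 1 (Few Reversals Cannot Learn a Chained Permutation):* Let $f$ be a chained permutation with any causal message rule. Let a $k$-phase learner use at most $2^{0.49n}$ examples. Then with probability $1-o(1)$ it predicts each bit of $f$ and each bit of $f^{-1}$ correctly on at most a fraction $\frac12+\varepsilon$ of the cube.

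*Proof:* The proof shows that each phase exposes at most one more level of keys.

Let $\mathcal K_r$ list the keys of level at most $r$ for $0\le r\le k$. Let $P_g^f$ be the law of the observation (3). Let $P_g^r$ be its conditional average over $f$ given $\mathcal K_r$. Suppose the keys in $\mathcal K_r$ are balanced. Suppose also that $g$ is forward if $r$ is odd and backward if $r$ is even. We first prove the total-variation bound

$$\mathbb E\big[d_{\rm TV}(P_g^f,P_g^r)\,\big|\,\mathcal K_r\big]\le2^{-n/2+o(n)}\tag{8}$$

uniformly in $g$. We treat odd $r$. The even case swaps $x$ with $y$ and inverts all the matrices.

*Step 1: An observation has low degree in $y$.* Let $\varphi$ be the standard Gaussian measure. The density of $P_g^f$ with respect to $\varphi$ is $\mathbb E_x\Lambda(x,f(x))$ where

$$\Lambda(x,y)(\zeta)=\exp\big(\zeta\cdot g(x,y)-\tfrac12\|g(x,y)\|^2\big).\tag{9}$$

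The generating function of the Hermite polynomials $\mathrm{He}_d$ gives

$$\Lambda=\sum_{d\ge0}\Lambda_d,\qquad \Lambda_d=\frac{\|g\|^d}{d!}\,\mathrm{He}_d\!\left(\frac{\zeta\cdot g}{\|g\|}\right).\tag{10}$$

The term $\Lambda_d$ is a homogeneous polynomial of degree $d$ in $g$. The terms are orthogonal in $L^2(\varphi)$ and have squared norms $\|g\|^{2d}/d!\le1/d!$.

Put $D=\lfloor n/\sqrt{\ln n}\rfloor$ and $Q=\sum_{d\le D}\Lambda_d$. Then $\|Q\|_\varphi\le2$ and $\|\Lambda-Q\|_\varphi\le2^{-n}$ at every pair $(x,y)$. The second bound holds because $\ln D!$ grows faster than $n$. Since $g$ is affine in $y$ we have the Fourier expansion

$$Q(x,y)=\sum_{|b|\le D}Q_b(x)\chi_b(y),\qquad\|Q_b(x)\|_\varphi\le2.\tag{11}$$

Define $q_{b,\alpha}(a)=\mathbb E_x[1_\alpha(x)Q_b(x)\chi_a(x)]$. Parseval's identity gives $\sum_a\|q_{b,\alpha}(a)\|_\varphi^2\le4$. Substituting (6) gives

$$\mathbb E_xQ(x,f(x))=\sum_{|b|\le D}\sum_\alpha s_\alpha^{|b|}\,q_{b,\alpha}(bA_\alpha).\tag{12}$$

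This sum has $2^{o(n)}$ terms because $D=o(n)$.

*Step 2: Each term is known or small.* The list $\mathcal K_r$ determines two kinds of terms. The first has $b\in R$. Then $|b|$ is even and $bA_\alpha=b$. The second has $b\in e_i+R$ and an active cell $\alpha$ of $(v,i)$ for an input key $v$ in $\mathcal K_r$. Such a key has level at most $r-1$ because $r$ is odd. So causality shows that $\mathcal K_r$ determines its active cells and their signs. It also determines $bA_\alpha=v+b+e_i$.

We claim that every other term obeys

$$\Pr(bA_\alpha=a\mid\mathcal K_r)\le\gamma2^{2-n}\quad\text{for all }a.\tag{13}$$

Lemma 1 gives this for bulk cells because $A$ is independent of $\mathcal K_r$. So let $\alpha$ be reserved for $(v,i)$. Lemma 1 shows that $bA_\alpha$ is diffuse given all the keys unless $\alpha$ is active and one of two exceptions occurs.

- The key $v$ is an input key and $b\in e_i+R$. Then $v$ is not in $\mathcal K_r$ because the term is not of the second kind. So $v$ is a uniform odd mask given $\mathcal K_r$. The value $v+b+e_i$ equals $a$ with probability at most $2^{1-n}$.
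- The key $v$ is an output key and $b\in v+R$. This cannot occur if $v$ is in $\mathcal K_r$ because then $v$ is balanced while $|b|\le D<0.4n$. Otherwise it has probability at most $\gamma2^{1-n}$.

The total probability is at most $2^{2-n}+\gamma2^{1-n}$. This proves (13).

Parseval's bound and (13) show that each undetermined term has conditional mean square norm at most $16\gamma2^{-n}$. So the triangle inequality bounds the mean distance of (12) from its conditional mean by $2^{-n/2+o(n)}$. Replacing $Q$ with $\Lambda$ adds at most $2^{1-n}$. Total variation is at most the $L^2(\varphi)$ distance between densities. This proves (8).

*Step 3: Simulate the learner without $A$.* Fix the learner's private randomness. Number its phases consecutively. Start at 1 if the first phase is forward and at 0 if it is backward. Then forward phases are odd and no number exceeds $k$.

Run a simulation that draws each observation in phase $r$ from $P_g^r$. Consider a simulated history whose next step lies in phase $r$. Its likelihood depends on the construction only through $\mathcal K_r$. So conditioning on this history does not change the law of the construction given $\mathcal K_r$. Hence (8) applies to the next function $g$ whenever $\mathcal K_r$ is balanced.

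Couple the real and simulated observations maximally at each step until they differ. The probability that they first differ at a given step while all keys are balanced is at most $2^{-n/2+o(n)}$. So the probability that they ever differ is at most

$$o(1)+2^{0.49n}\,2^{-n/2+o(n)}=o(1).\tag{14}$$

*Step 4: The simulated learner fails.* Its output depends only on $\mathcal K_k$ and independent randomness. So it is independent of $A$. Let $h$ be its predictor for the $i$th bit of $f$. The bulk cells contribute $\mathbb E_x[1_{\rm bulk}\,h\,\chi_{e_iA}]$ to the correlation $\mathbb E_x[h(x)y_i]$. This contribution has mean square at most $2^{1-n}$ by Parseval's identity because $e_iA$ is a uniform odd mask. The reserved cells contribute at most $\varepsilon$.

The same bounds hold for $f^{-1}$. Markov's inequality and a union bound show that all $2n$ correlations are at most $2\varepsilon$ with probability $1-o(1)$. A correlation of $2\varepsilon$ means accuracy $\frac12+\varepsilon$. Equation (14) transfers this to the real learner. ■

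## IV. B-BP Learns Chained Permutations

Both proofs in this section use the same sampling bound. The gradient bound $B$ is polynomial while the weights remain polynomially bounded. A batch gradient differs from the true gradient by at most $B^2(1+2nJ)/S$ in mean square. Fix a tolerance $\tau$ with $1/\tau$ polynomial and fix a polynomial number of steps. Markov's inequality and a union bound then give a polynomial $S$ such that

$$\|\text{batch gradient}-\text{true gradient}\|\le\tau\tag{15}$$

holds with probability $1-o(1)$ at every step until the weights leave the bounded region. The proofs show that the weights never leave it. So we assume (15) and a generic construction.

### A. Logistic Neurons With Alternating Training

The hidden neurons use the bipolar logistic activation with gain $\kappa$:

$$\sigma(o)=\frac{2}{1+e^{-\kappa o}}-1.\tag{16}$$

*Theorem 2 (Three More Phases Suffice):* There exist a causal message rule and a logistic network with $J\le n(n+2)$ hidden neurons, polynomial gain, and fixed initial weights such that the following holds. Let $\eta\le1/J$ be any learning rate with $1/\eta$ polynomial. Then alternating B-BP learns the chained permutation $f$ in at most $k+3$ phases with polynomially many steps and examples. With probability $1-o(1)$ the final network obeys $\operatorname{sign}F(x)=f(x)$ on at least a fraction $1-\varepsilon$ of the cube.

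*Proof:* The messages make each phase write the next level of keys into the weights. The last backward phase writes a hidden layer that can compute $\pi_A$.

*Step 1: Choose the messages.* Index the neurons by pairs $(i,\beta)$ where $1\le i\le n$ and $\beta$ is an even integer with $|\beta|\le n+1$. Put

$$H=4n^{10},\qquad\lambda=n^5/\gamma,\qquad\kappa=2n/\lambda.\tag{17}$$

Then $\lambda\le n^{-5}$. Let $L$ be the even number in $\{k+1,k+2\}$. For $0\le t<L$ let $Z_t$ be the 0–1 matrix with rows $v_{j,t}$. Let row $(i,\beta)$ of $Z_L$ be the integer sum of $\beta e_1$ and the 0–1 vector $e_iA$. Every row $z$ of these matrices has an odd sum. So $z\cdot x$ is an odd integer for all bipolar $x$.

Fix $t$. Let $h_j(x)=\operatorname{sign}(z_j\cdot x)$ for the rows $z_j$ of $Z_t$. Let $\Gamma_t$ be their Gram matrix under the uniform distribution. Its eigenvalues lie in $[0,J]$.

Suppose $t<L$. Then $h_j$ is the majority of an odd number $q=|v_{j,t}|$ of bits. Its top Fourier coefficient $\mu_j=\mathbb E[h_j\chi_{v_{j,t}}]$ obeys [16, Ch. 5]

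$$|\mu_j|=2^{1-q}\binom{q-1}{(q-1)/2}\ge\frac1n.\tag{18}$$

Define $m(v_{j,t})$ by rounding each entry of

$$n^5\,\mu_j^{-1}\cdot\big(\text{row }j\text{ of }\Gamma_tZ_{t+1}\big)\tag{19}$$

to the nearest integer. Set all other messages to zero. The entries are $O(n^9)$ and so lie in $[-H,H]$. The rule is causal because $t<k$ implies $t+1<L$. Initialize $W=\lambda Z_0$ and $U=0$.

*Step 2: Solve the ideal regression.* For even $t$ define the quadratic error

$$\bar E_t(V)=\tfrac12\,\mathbb E\Big\|y-\sum_jV_jh_j(x)\Big\|^2\tag{20}$$

for a matrix $V$ with rows $V_j$. Swap $x$ and $y$ for odd $t$.

Let $t<L$. The Fourier expansion of $h_j$ uses only masks inside the support of $v_{j,t}$. So P2 and P3 show that $h_l$ has a zero coefficient at $v_{j,t}$ when $l\ne j$. Bessel's inequality and (18) then give $\Gamma_t\succeq n^{-2}I$.

Lemma 3 shows that the correlation of $h_j$ with the target vector is $\mu_jm(v_{j,t})/\gamma$. So (19) gives

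$$\nabla\bar E_t(V)=\Gamma_t(V-\lambda Z_{t+1})-\Delta\tag{21}$$

where each entry of $\Delta$ has magnitude at most $1/(2\gamma)$. The minimizer of $\bar E_t$ therefore lies within distance

$$n^2\sqrt{nJ}/(2\gamma)\le\lambda/(8n)\tag{22}$$

of $\lambda Z_{t+1}$.

*Step 3: Compare B-BP with the ideal regression.* Put $T=n^5/\varepsilon$ and $\tau=\lambda/(64nT)$. Run $L+1$ phases of $N=\lceil T/\eta\rceil$ steps each. The *feature matrix* is $W$ in a forward phase and $U$ in a backward phase. The other matrix is the *regression matrix*.

We claim that phase $t+1$ starts with its feature matrix within $\lambda/(4n)$ of $\lambda Z_t$ and with a regression matrix of norm at most 1. This holds for $t=0$. Suppose it holds for some $t\le L$.

Let $V^{(s)}$ be the iterates of exact gradient descent on $\bar E_t$ from the initial regression matrix. This update is nonexpansive because $\eta\le1/J$. So its step lengths do not increase and its first $N$ iterates are polynomially bounded.

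Suppose the feature matrix is within $\lambda/(2n)$ of $\lambda Z_t$. Then the input to each hidden neuron has magnitude at least $\lambda/2$ and has sign $h_j$. So (16) and (17) give

$$|\sigma-h_j|\le2e^{-n},\qquad|\sigma'|\le2\kappa e^{-n}.\tag{23}$$

Suppose also that the regression matrix is within distance 1 of $V^{(s)}$. Then (23) bounds the true gradient in the feature matrix by $\tau$. It also puts the true gradient in the regression matrix within $\tau$ of $\nabla\bar E_t$.

Now use (15) and nonexpansiveness. Each step moves the feature matrix by at most $2\eta\tau$. Each step adds at most $2\eta\tau$ to the distance between the regression matrix and its ideal iterate. Each total is at most

$$2\eta N\tau\le4T\tau=\lambda/(16n).\tag{24}$$

So both suppositions persist through the phase by induction on $s$.

Let $t<L$. The minimizer of $\bar E_t$ has norm at most 1. So $V^{(N)}$ lies within $2e^{-T/n^2}\le\lambda/(16n)$ of it. Equations (22) and (24) then put the final regression matrix within $\lambda/(4n)$ of $\lambda Z_{t+1}$. This matrix is the feature matrix of the next phase. The old feature matrix has norm at most 1. This proves the claim.

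*Step 4: Analyze the last phase.* Phase $L+1$ is forward. Fix $i$ and write $a$ for the 0–1 vector $e_iA$. Put $\omega=x_1(a\cdot x)$. This is an odd integer in $[-n,n]$. Since $a$ is odd we have

$$h_{(i,\beta)}(x)=x_1\operatorname{sign}(\omega+\beta),\qquad\chi_a(x)=x_1(-1)^{(|a|-\omega)/2}.\tag{25}$$

The functions $\operatorname{sign}(\omega+\beta)$ include the constant 1 and a step between each two consecutive values of $\omega$. So they span every bipolar function of $\omega$ with coefficients in $[-1,1]$. This is the classical threshold expansion of parity. It gives a matrix $V^*$ with $\|V^*\|^2\le J$ and $\sum_jV_j^*h_j=\pi_A$.

The maps $f$ and $\pi_A$ agree on the bulk cells. So $\bar E_L(V^*)\le2n\cdot\varepsilon/(8n)=\varepsilon/4$. Gradient descent on a convex function with Hessian at most $I/\eta$ obeys the standard bound

$$\bar E_L(V^{(N)})\le\bar E_L(V^*)+\frac{\|V^{(0)}-V^*\|^2}{2\eta N}\le\frac{3\varepsilon}{8}.\tag{26}$$

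Equations (23) and (24) put $F(x)$ within $0.1$ of $\sum_jV_j^{(N)}h_j(x)$ for every $x$. So the integrand of (20) is at least $0.9^2/2>3/8$ wherever $\operatorname{sign}F(x)\ne f(x)$. Equation (26) shows that such inputs form at most a fraction $\varepsilon$ of the cube. ■

The task in Theorem 2 is only to learn the forward map. Theorem 1 shows that the backward phases are still necessary.

### B. Sinusoidal Neurons With Joint Training

We now train on the sum $E_f+E_b$ at every iteration. The hidden activation is

$$\sigma(o)=\sin(\kappa o),\qquad\kappa=\pi\gamma/2.\tag{27}$$

*Theorem 3 (Joint B-BP Learns Both Directions):* There exist a causal message rule and fixed initial weights for a network of $2n$ sinusoidal hidden neurons such that the following holds. Run joint B-BP on the chained permutation $f$ with $\eta=1$ for polynomially many iterations with a suitable polynomial batch size. Then with probability $1-o(1)$ every iterate from number $k+3$ onward has two properties. The maps $\operatorname{sign}F$ and $\operatorname{sign}G$ are exact inverses on the whole cube. They agree with $f$ and $f^{-1}$ on at least a fraction $1-\varepsilon$ of it.

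*Proof:* Each neuron follows its own chain of keys. We first find the noiseless trajectory and then show that it is stable.

*Step 1: Choose the messages.* Put $J=2n$ and $H=4$. Then $4\mid\gamma_0$. View an odd mask $v$ as a 0–1 vector. Let $\tilde v$ be whichever of $\pm v$ has entry sum $1$ modulo $4$.

Let $z$ be any integer vector with entry sum $1$ modulo $4$ and with $z\equiv v$ modulo $2$. The identity $z\cdot x=\sum_iz_i-2\sum_{i:x_i=-1}z_i$ gives

$$\sigma=\chi_v(x),\qquad\sigma'=0,\qquad\sigma''=-\kappa^2\chi_v(x)\tag{28}$$

at the point $z\cdot x/\gamma$.

Assign one terminal key to each neuron. Fix a neuron $j$ whose terminal key is the $i$th row of $A$ or of $A^{-1}$. Let $L\in\{k+1,k+2\}$ be even in the first case and odd in the second. Put $a_t=v_{j,t}$ for $-1\le t<L$ and let $a_L$ be the terminal key. Define

$$m(a_t)=\tilde a_{t+1}\quad(t<L),\qquad m(a_L)=\tilde a_{L-1}.\tag{29}$$

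Unused keys have message zero. This rule is causal. Next define

$$z_t=\tilde a_t\ \ (t\le L),\qquad z_{L+1}=\tilde a_{L-1}+\gamma_0e_i,\qquad z_{t+2}=z_t\ \ (t\ge L).\tag{30}$$

Each $z_t$ has entry sum $1$ modulo $4$. It reduces modulo $2$ to a key $v$ with $c(v)=z_{t+1}$. That key is an input key exactly when $t$ is even.

Let $\theta_t$ be the weight setting in which each neuron holds its vectors $z_{t-1}/\gamma$ and $z_t/\gamma$. The one with even index is $w_j$ and the other is $u_j$. Initialize at $\theta_0$. This uses only the fixed keys. The sequence $\theta_t$ is constant for $t\ge k+3$.

*Step 2: Compute the update.* Consider the setting $\theta_t$. Let $v_j$ be the input key that $w_j$ holds and put $c_j=c(v_j)/\gamma$. Then $F=\sum_lu_l\chi_{v_l}$ by (28). Property P2 and Lemma 3 give

$$\mathbb E[(F(x)-y)\chi_a(x)]=\begin{cases}u_j-c_j&\text{if }a=v_j\\0&\text{if }a\in\mathcal N(v_j)\setminus\{v_j\}.\end{cases}\tag{31}$$

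Every term that contains $\sigma'$ vanishes. So

$$\nabla_{w_j}E_f=0,\qquad\nabla_{u_j}E_f=u_j-c_j.\tag{32}$$

The Hessian of $E_f$ is block diagonal for the same reason. Its $U$-block is the identity because the $\chi_{v_j}$ are orthonormal. Its $w_j$-block is

$$-\kappa^2\,\mathbb E\big[\big((F(x)-y)\cdot u_j\big)\chi_{v_j}(x)\,xx^{\mathsf T}\big]=\kappa^2\big((c_j-u_j)\cdot u_j\big)I.\tag{33}$$

The off-diagonal entries vanish by (31) because $v_j+e_p+e_q\in\mathcal N(v_j)$. The formulas for $E_b$ exchange the two sides.

Let $\Phi(\theta)=\theta-\nabla(E_f+E_b)(\theta)$ and let $\Psi_t$ be its Jacobian at $\theta_t$. Suppose $t$ is even. The forward regression target for $u_j$ is $z_{t+1}/\gamma$. The backward regression target for $w_j$ is $z_t/\gamma$ and already equals $w_j$. So $\Phi$ moves $u_j$ to its target and leaves $w_j$ fixed.

The backward form of (33) also vanishes because $w_j$ equals its target. So the $U$-block of the block-diagonal matrix $\Psi_t$ is $I-I-0=0$. The two sides exchange roles when $t$ is odd. Hence for all $t\ge0$

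$$\Phi(\theta_t)=\theta_{t+1},\qquad\Psi_{t+1}\Psi_t=0.\tag{34}$$

*Step 3: Control the noise.* The entries of $\theta_t$ lie in $[-1,1]$ and $\kappa$ is polynomial. So some polynomial $K\ge1$ has three properties. It bounds the operator norm of each $\Psi_t$. The first-order Taylor remainder of $\Phi$ at $\theta_t+d$ is at most $K\|d\|^2$ for $\|d\|\le1$. Both $F(x)$ and $G(y)$ are $K$-Lipschitz in the weights on that ball.

Put $\tau=\varepsilon/(16K^3)$. Let $\theta_t+d_t$ be the actual iterate. Then $d_0=0$. While $\|d_t\|\le1$ we have

$$d_{t+1}=\Psi_td_t+\xi_t,\qquad\|\xi_t\|\le\tau+K\|d_t\|^2.\tag{35}$$

Equation (34) gives $d_{t+1}=\xi_t+\Psi_t\xi_{t-1}$ with $\xi_{-1}=0$. Suppose $\|\xi_s\|\le2\tau$ for $s\le t$. Then $\|d_{t+1}\|\le4K\tau\le1$. So $\|\xi_{t+1}\|\le\tau+16K^3\tau^2\le2\tau$. Induction gives $\|d_t\|\le4K\tau$ throughout the run. The noise therefore changes each network output by at most $4K^2\tau\le\varepsilon/4$.

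*Step 4: Read the outputs.* Consider the setting $\theta_{k+3}$. The terms $\gamma_0e_i$ in (30) contribute $(\gamma_0/\gamma)\pi_A(x)$ to $F(x)$. All other terms together contribute at most $2n/\gamma\le\varepsilon/4$ to each coordinate. Also $1-\gamma_0/\gamma\le\varepsilon/4$. So each coordinate of the actual $F(x)$ lies within $\varepsilon$ of the same coordinate of $\pi_A(x)$.

Thus $\operatorname{sign}F=\pi_A$ on the whole cube. The same argument gives $\operatorname{sign}G=\pi_{A^{-1}}$. These maps are inverses. They equal $f$ and $f^{-1}$ on the bulk cells. ■

## V. Conclusion

The backward pass changes what a network can learn efficiently. B-BP on a three-layer network can need only polynomially many examples where every unidirectional network needs exponentially many. More neurons and more layers cannot replace the reversals. No fixed number of reversals captures the full power of B-BP.

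These are worst-case separations. We built the permutations around fixed initial weights. The lower bound assumes fresh examples and noisy gradients that are affine in the predicted bits. The logistic theorem guarantees only the forward map at the end of training. The joint theorem guarantees both maps but uses sinusoidal neurons and a unit learning rate.

One open question is whether the separation holds for joint training of logistic networks from random initial weights that are independent of the target. Another is whether B-BP with $k+1$ phases can already beat every $k$-phase learner. A third is which natural data contain the alternating structure that B-BP exploits here.
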